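# Landmark Discovery from Black Box Models with Arbitrarily Many Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A landmark of a black box $f:\{1,\dots,n\}^d\to\tau$ is a value of one input across which the output changes, for some setting of the other inputs. Sanghi, Paritosh and Thomas showed how to find the landmarks that separate two grid cells of relative volume at least $\Delta$. Their time bound grows with the total number of landmarks, and one oblique boundary can both create $\Omega(n)$ landmarks and cut the cells into slivers. We remove both obstacles. First, we solve their problem with $O(\frac1\Delta\log\frac{nd}{\Delta\eta})$ queries and error probability $\eta$, however many landmarks there are. Second, at the price of logarithmic factors, we replace the two cells by any two boxes of volume at least $\Delta$ that share a whole face and carry different constant outputs. The method extends to unions of such boxes with a bounded number of short sides. We prove matching query lower bounds when $\Delta$ and $\eta$ are small and $n$ is large relative to the other parameters.

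## 1 Introduction

Qualitative reasoning describes a numerical quantity by its position among a few distinguished values [Forbus, 1984]. When the only available model is a simulator, these values must be extracted by running it [Struss, 2003], and each run may be expensive.

[Sanghi et al., 2005] formalized this task as *landmark discovery*, for $d$ inputs with $n$ values each. The $m$ landmarks of a model divide its input space into grid cells. Their main theorem finds every landmark that separates two cells of relative volume at least $\Delta$. For a constant $c>0$, their algorithm draws $S=cd\ln n/\Delta$ samples and runs in time $O(mS^2)$, and their proof bounds the error probability by $2mn^{-cd}$. They ask for a better running time, and they raise the case of landmarks that lie arbitrarily close together.

We give algorithms whose cost does not depend on $m$. They find all landmarks of the following three kinds, with error probability $\eta$. In the table, $t=\lceil\ln\frac{6r}{\Delta\eta}\rceil$.

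| What lies on each side of the landmark | Queries |
|---|---|
| A grid cell of volume $\ge\Delta$ | $O\big(\frac1\Delta\log\frac{nd}{\Delta\eta}\big)$ |
| Any box of volume $\ge\Delta$ with constant output, the two boxes sharing a whole face | The bound below, with $r=\min\{d,\lfloor\log\frac1\Delta\rfloor\}$ |
| A union of volume $\ge\Delta$ of such boxes, of any size, each with at most $r$ sides of length $\le n/2$ | $O\big(\frac r\Delta(\log (nd)+t\log\frac{rt}\Delta)\big)$ |

The first row is the original problem. At the original error probability, its running time drops from $O(mS^2)$ to $O((d+1/\Delta)S)$. The other two rows assume nothing about the spacing of landmarks or about the model outside the boxes, and take time $O(d)$ per query. All three query bounds are optimal up to constant factors in the parameter ranges of Corollary 4.1.

Section 2 shows by example why grid cells are too restrictive, and Section 3 fixes notation. Section 4 contains the algorithms and lower bounds. Earlier work is credited in Section 5, and Section 6 lists open questions.

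## 2 Black Box Landmark Discovery

Suppose that a power supply feeds two loads $x_1,x_2\in\{1,\dots,n\}$, where $n$ is a large multiple of 4. A breaker trips when $x_1\ge\ell$, for an unknown $\ell$ with $n/4<\ell\le n/2$. Otherwise the state is normal if $x_1+x_2\le n$, and overloaded if not. We would like to find $\ell$.

The oblique boundary makes each of $2,\dots,\ell-1$ a landmark of $x_1$ as well. Hence $m\ge n/4$, and the cells just left of $\ell$ have width one. The theorem of Sanghi et al. covers $\ell$ only when $\Delta\le1/n$, and its time bound then exceeds the size of the input space.

Nevertheless, the breaker separates two large regions. The state is normal throughout $[\ell-n/4,\ell-1]\times[1,n/2]$ and tripped throughout $[\ell,\ell+n/4-1]\times[1,n/2]$. Each box fills an eighth of the space. From this fact alone, Corollary 3.1 finds $\ell$ with probability $0.99$ using $O(\log n)$ queries.

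## 3 Definitions and Terminology

Write $[n]=\{1,\dots,n\}$, with $n\ge2$. The model is a function $f:[n]^d\to\tau$, where $\tau$ is the finite set of target distinctions. A *query* evaluates $f$ at one point. A *box* is a product of integer intervals, called its sides, and $\operatorname{vol}(A)=|A|/n^d$. Throughout, $0<\Delta,\eta\le1/2$ and $\log$ has base 2. Arithmetic operations and random choices take unit time, and a query takes time $O(d)$.

A *position* is a pair $(j,\ell)$ with $j\in[d]$ and $2\le\ell\le n$. It *separates* $x$ and $y$ if $\min(x_j,y_j)<\ell\le\max(x_j,y_j)$. It is a *landmark* if it separates two points that differ by one unit step and have different values of $f$. Cutting each axis at its landmarks divides $[n]^d$ into *cells*, on each of which $f$ is constant.

If $f(x)\ne f(y)$, we can join $x$ to $y$ by fewer than $nd$ unit steps, correcting one coordinate after another. Binary search on this path finds a landmark separating $x$ and $y$ in at most $\lceil\log(nd)\rceil$ queries.

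**Definition.** A *wall* at $(j,\ell)$ is a box in $[n]^d$ whose $j$th side is $[\ell-a,\ell+a-1]$ for some $a\ge1$, such that $f$ has one constant value on the half $x_j<\ell$ and a different constant value on the half $x_j\ge\ell$. Its *size* is the volume of one half. A side is *short* if it has at most $n/2$ points. The *order* of the wall is the number of short sides of one half. This count always includes side $j$.

**Definition.** For $r\in[d]$, the *$r$-weight* $w_r(\lambda)$ of a landmark $\lambda$ is half the volume of the union of all walls at $\lambda$ of order at most $r$.

This union is symmetric about $\lambda$, so its part on either side has volume $w_r(\lambda)$.

Two adjacent cells of volume at least $\Delta$ with different values contain a wall of size at least $\Delta$, obtained by trimming the longer cell. A wall of order $r$ has size at most $2^{-r}$. Consequently,

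$$\text{a wall of size}\ge\Delta\text{ at }\lambda\quad\Longrightarrow\quad w_{r_0}(\lambda)\ge\Delta,\qquad r_0=\min\{d,\lfloor\log(1/\Delta)\rfloor\}.\tag{1}$$

The largest weight, $w_d$, can be described without boxes. On each line parallel to axis $j$ along which $f$ changes at $\ell$, take the length of the shorter of the two constant runs meeting there. The sum of these lengths is $n^dw_d(j,\ell)$.

We use the Chernoff bound in the following form: a binomial variable with mean $E$ is below $E/2$ with probability at most $e^{-E/8}$.

## 4 Algorithms and analysis

We begin with a one-variable routine that Section 4.3 will need. We then treat cells and walls in $d$ variables, and finally prove the lower bounds.

### 4.1 Shared search with one input variable

Call $\phi:\{0,\dots,U\}\to\{0,1\}$ the *step at $v$* if $\phi(u)=1$ exactly when $u\ge v$.

**Problem 1 (Common Steps).**
INPUT: *An integer $t\ge1$ and functions $\phi_1,\dots,\phi_s:\{0,\dots,U\}\to\{0,1\}$, not necessarily monotone, with $\phi_i(0)=0$ and $\phi_i(U)=1$.*
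OUTPUT: *A set of values $v$, each satisfying $\phi_i(v-1)\ne\phi_i(v)$ for some $i$. It must contain every $v$ such that at least $t$ of the functions are the step at $v$.*

Separate binary searches would cost about $s\log U$. Instead, each function performs a $1/t$ fraction of a search and leaves marks from which later functions can resume.

**Algorithm 1** *Shared-Search*$(t)$

1. Let $P=\{0,U\}$ and $b=\lceil(\log U)/t\rceil$.
2. For $i=1,\dots,s$:
   - (a) By binary search over $P$, find consecutive elements $p<q$ of $P$ with $\phi_i(p)=0$ and $\phi_i(q)=1$.
   - (b) Bisect $[p,q]$, preserving $\phi_i(p)=0$ and $\phi_i(q)=1$, until $b$ bisections have been made or $q=p+1$.
   - (c) Insert the final $p$ and $q$ into $P$. If $q=p+1$, output $q$.

**Theorem 1.** *Shared-Search solves Problem 1 with $O(s\log(s+1)+\frac st\log U)$ evaluations and other operations.*

PROOF: Store $P$ in a balanced search tree. It has at most $2s+2$ elements, so each iteration costs $O(\log(s+1)+b)$. Neither search needs monotonicity, since each only maintains a left endpoint of value 0 and a right endpoint of value 1. In particular, every output is valid.

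Fix $v$, and let $g$ be the length of the gap $(p,q]$ between consecutive elements of $P$ that contains $v$. Insertions never increase $g$, and initially $g=U\le2^{tb}$. If $\phi_i$ is the step at $v$, step (a) selects this gap and step (b) keeps $v$ inside it. So a bound $g\le2^k$ before the iteration becomes $g\le2^{\max(k-b,0)}$ after it. The $t$th such iteration therefore ends with $p=v-1$ and $q=v$, and outputs $v$. ■

### 4.2 Landmark Discovery with $d$ input variables: cells

Call a cell *large* if its volume is at least $\Delta$. The following is the problem solved by Theorem 2 of [Sanghi et al., 2005].

**Problem 2 (Landmark Discovery: Cells).**
INPUT: *A function $f:[n]^d\to\tau$ and a number $\Delta$.*
OUTPUT: *A set of landmarks that contains every landmark separating two adjacent large cells with different values.*

We split the space recursively at landmarks. To avoid paying for landmarks that cut off only a sliver, we search only in the central part of the current box.

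Let $C=\prod_i[p_i,q_i]$ have volume at least $2\Delta$. Define

$$a_i=\left\lceil\frac{\Delta\,(q_i-p_i+1)}{\operatorname{vol}(C)}\right\rceil,\qquad \operatorname{core}(C)=\prod_i[p_i+a_i-1,\;q_i-a_i+1].$$

The core is nonempty because $2a_i\le q_i-p_i+2$. Let $\pi_C(x)$ be the point obtained by moving each coordinate of $x$ to the nearest value in the corresponding side of the core.

**Algorithm 2** *Cell-LD*$(\Delta,t)$

1. Query $s=\lceil t/\Delta\rceil$ independent uniform samples. Process the box $[n]^d$.
2. To process a box $C$, repeat the following while $\operatorname{vol}(C)\ge2\Delta$ and $C$ contains undeleted samples $x,y$ with $f(x)\ne f(y)$.
   - (a) Query $\pi_C(x)$ and $\pi_C(y)$. Delete $x$ if $f(\pi_C(x))\ne f(x)$, and likewise for $y$.
   - (b) If neither was deleted, find and output a landmark separating $\pi_C(x)$ and $\pi_C(y)$. Cut $C$ at this landmark, process both parts, and finish with $C$.

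**Theorem 2.** *Cell-LD outputs only landmarks. It makes at most $Q=3s+(2+\lceil\log(nd)\rceil)/\Delta$ queries and takes time $O(dQ+s/\Delta)$. It misses each landmark required by Problem 2 with probability at most $2e^{-t}$. With $t=\ln\frac1{\Delta\eta}$, it solves Problem 2 with probability at least $1-\eta$ using*

$$O\Big(\frac1\Delta\log\frac{nd}{\Delta\eta}\Big)\text{ queries.}$$

PROOF: *Cost.* A cut $(j,\ell)$ separates two points of the core, so $p_j+a_j\le\ell\le q_j-a_j+1$. Both parts thus have at least $a_j$ values on axis $j$, and hence volume at least $\Delta$. The final boxes partition $[n]^d$, so there are fewer than $1/\Delta$ cuts. Each execution of (a) costs two queries and either deletes a sample or leads to a cut. This gives the bound $Q$.

The pairs needed for one box can be selected in a single scan of its samples. Keep the surviving scanned samples, which share one value, on a stack. Test each new sample against the top for as long as it survives and their values differ, and push it if it survives. There are fewer than $2/\Delta$ boxes, so scanning and distributing the samples takes time $O(s/\Delta)$.

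*Correctness.* All cuts are at landmarks, so a cell that meets a processed box $C$ lies inside it. Let $A\subseteq C$ be a large cell, where $\operatorname{vol}(C)\ge2\Delta$. Each side of $A$ occupies at least a fraction $\operatorname{vol}(A)/\operatorname{vol}(C)$ of the corresponding side of $C$. Thus side $i$ of $A$ has at least $a_i$ points.

If $x\in A$ and $x_i<p_i+a_i-1$, that side contains $x_i$ and ends no earlier than $p_i+a_i-1$. It therefore contains $p_i+a_i-1$. The same argument applies at the upper end. Hence $\pi_C(x)\in A$, and a sample in a large cell is never deleted.

Now let $A$ and $B$ be adjacent large cells with different values, and suppose that each contains a sample. A box containing both always satisfies the loop condition, so it is eventually cut. Some cut therefore separates $A$ from $B$. The only landmark that does so is the one at their common face.

A given large cell receives no sample with probability at most $(1-\Delta)^s\le e^{-t}$. There are at most $1/\Delta$ large cells. Union bounds give both probability claims. ■

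### 4.3 Landmark Discovery with $d$ input variables: walls

**Problem 3 (Landmark Discovery: Walls).**
INPUT: *A function $f:[n]^d\to\tau$ and a number $\Delta$.*
OUTPUT: *A set of landmarks that contains every landmark having a wall of size at least $\Delta$.*

**Problem 4 (Landmark Discovery: Weights).**
INPUT: *A function $f:[n]^d\to\tau$, a number $\Delta$ and an integer $r\in[d]$.*
OUTPUT: *A set of landmarks that contains every landmark $\lambda$ with $w_r(\lambda)\ge\Delta$.*

The previous argument no longer applies, because other landmarks may pass through a wall and cut it apart. Instead we produce pairs of points that lie in opposite halves of a wall.

Let $\mu=\lceil n/2\rceil$. Every side that is not short contains $\mu$, so moving a coordinate toward $\mu$ cannot take it out of such a side. For $T\subseteq[d]$ and an integer $h\ge0$, let $x^{T,h}$ be obtained from $x$ by moving each coordinate $i\in T$ toward $\mu$ by $\min(h,|x_i-\mu|)$.

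We also need to search all such pairs on a common scale. List the $U=d(n-1)$ positions axis by axis, with each axis $j$ in the order

$$(j,2),(j,3),\dots,(j,\mu),\quad(j,n),(j,n-1),\dots,(j,\mu+1).$$

Given $x$ and $y=x^{T,h}$, set $z_0=x$. If the $v$th position separates $x$ and $y$, obtain $z_v$ from $z_{v-1}$ by the unit step across that position. Otherwise set $z_v=z_{v-1}$. This is well defined because a coordinate moving toward $\mu$ meets its positions in the listed order.

We have $z_U=y$. Each $z_v$ lies in the smallest box containing $x$ and $y$, and can be computed in time $O(d)$. Define $\phi_{x,y}(v)=1$ if $f(z_v)\ne f(x)$, and $\phi_{x,y}(v)=0$ otherwise.

**Algorithm 3** *Wall-LD*$(\Delta,r,t)$

1. Let $s=\lceil48rt/\Delta\rceil$ and $h_0=\lceil\Delta n/2\rceil$.
2. Perform $s$ independent *probes*, each as follows.
   - (a) Choose $x\in[n]^d$ uniformly. Put each axis in $T$ independently with probability $1/r$.
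   - (b) Try $h=h_0,2h_0,4h_0,\dots$, up to the first value that is at least $n$. At the first $h$ with $f(x^{T,h})\ne f(x)$, if any, record the pair $(x,x^{T,h})$ and end the probe.
3. Run Shared-Search$(t)$ on the functions $\phi_{x,y}$ of the recorded pairs. For each value $v$ that it returns, output the $v$th position.

**Theorem 3.** *For every $f$ and every integer $t\ge1$, Wall-LD outputs only landmarks and makes*

$$O\Big(\frac r\Delta\Big(\log(nd)+t\log\frac{rt}\Delta\Big)\Big)$$

*queries. Its running time is $O(d)$ times this bound. It misses each landmark of $r$-weight at least $\Delta$ with probability at most $e^{-t}$, and there are at most $6r/\Delta$ such landmarks. With $t=\lceil\ln\frac{6r}{\Delta\eta}\rceil$, it therefore solves Problem 4 with probability at least $1-\eta$.*

PROOF: A probe costs $O(\log(2/\Delta))$ queries, so Theorem 1 gives the bounds on queries and time. If $\phi_{x,y}(v-1)\ne\phi_{x,y}(v)$, then $z_{v-1}$ and $z_v$ show that the $v$th position is a landmark.

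Call a probe *good for $\lambda$* if it records a pair lying in opposite halves of a wall at $\lambda$. We claim that

$$w_r(\lambda)\ge\Delta\quad\Longrightarrow\quad\Pr[\text{a probe is good for }\lambda]\ge\frac{\Delta}{6r}.\tag{2}$$

Let $\lambda=(j,\ell)$, and suppose first that $\ell\le\mu$. Put $\delta=\ell-x_j$. The lower halves of the walls at $\lambda$ of order at most $r$ cover volume at least $\Delta$. The points with $1\le\delta<h_0$ have volume at most $(h_0-1)/n<\Delta/2$. So with probability at least $\Delta/2$, the point $x$ lies in the lower half of such a wall and has $\delta\ge h_0$.

Fix such an $x$ and such a wall $W$. Its $j$th side is $[\ell-a,\ell+a-1]$ with $a\ge\delta$, and at most $r-1$ of its other sides are short. With probability at least

$$\frac1r\Big(1-\frac1r\Big)^{r-1}\ge\frac1{er},$$

the set $T$ contains $j$ and none of those other short axes. Assume that it does. Then every coordinate $i\ne j$ of $x^{T,h}$ stays in side $i$ of $W$ for all $h$, because either it does not move or that side contains $\mu$.

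For $h<\delta$, the point $x^{T,h}$ is still in the lower half, and the probe continues. Let $h$ be the first value tried with $h\ge\delta$. Either $h=h_0=\delta$ or $h/2<\delta$, so $h\le2\delta-1$. Hence

$$\ell\le\min(x_j+h,\mu)\le\ell+\delta-1\le\ell+a-1.$$

Thus $x^{T,h}$ is in the upper half of $W$, and the probe is good. If $\ell>\mu$, the mirror argument applies, starting in the upper half with $\delta=x_j-\ell+1$. Since $2e<6$, this proves (2).

If a probe is good for $\lambda$, its whole path $z_0,\dots,z_U$ stays in the wall. Its function $\phi_{x,y}$ is therefore the step at the index of $\lambda$. In particular, a probe is good for at most one landmark. By (2), at most $6r/\Delta$ landmarks have $r$-weight at least $\Delta$.

For each of them, the number of good probes is binomial with mean at least $8t$. It is at least $t$ except with probability $e^{-t}$, and Theorem 1 then guarantees that the landmark is output. ■

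**Corollary 3.1.** *With $r=r_0=\min\{d,\lfloor\log(1/\Delta)\rfloor\}$ and $t$ as in Theorem 3, Wall-LD solves Problem 3 with probability at least $1-\eta$. For constant $\eta$, it makes $O\big(\frac{r_0}\Delta(\log(nd)+\log^2\frac1\Delta)\big)$ queries.*

PROOF: Combine (1) with Theorem 3. ■

### 4.4 Lower bounds

We consider adaptive randomized algorithms that, on every $f$, make at most $Q$ queries and give a valid output with probability at least $1-\eta$. Recall that a valid output contains only landmarks.

**Theorem 4.** *There is an absolute constant $\Delta_0>0$ such that the following hold for $\tau=\{0,1\}$, $\Delta\le\Delta_0$, $n\ge\Delta^{-6}$ and $\eta\le1/12$.*

1. *Problem 2 requires $Q=\Omega(\frac1\Delta\log n)$.*
2. *Problem 3 requires $Q=\Omega(\frac{r_0}\Delta\log n)$.*
3. *If $2\le r\le\min\{d,1/\Delta\}$ and $\ln(1/\eta)\le1/\Delta$, Problem 4 requires*
$$Q=\Omega\Big(\frac r\Delta\Big(\log n+\log\frac1\Delta\,\log\frac1{\Delta\eta}\Big)\Big).$$

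PROOF: Suppose that no output is valid for two members of a family $\mathcal F$. Some fixing of the algorithm's coins succeeds on at least half of $\mathcal F$, and the resulting algorithm has at most $2^Q$ outputs. Hence

$$Q\ge\log|\mathcal F|-1.\tag{3}$$

*Part 1.* Let $g=\lceil\Delta n\rceil$ and $N=\lfloor1/(8\Delta)\rfloor$, so that $2Ng\le n/2$. Choose $\ell_i\in((2i-1)g,\,2ig]$ for each $i\in[N]$. Let $f$ depend only on $x_1$, start at 0, and change exactly at these values. All cells are large, so the only valid output is the full set of landmarks. There are $g^N$ choices, and (3) proves part 1. It also proves part 2 when $d=1$.

*A construction for the remaining parts.* Let $1\le k\le\min\{d-1,1/\Delta\}$. Call $x_1,\dots,x_k$ the *data* coordinates and $u=x_{k+1}$ the *address*. Put $\zeta=\lfloor\sqrt n\rfloor$. A data coordinate is *low* if it is at most $\mu$, *high* if it exceeds $\mu+\zeta$, and *central* otherwise.

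For each $j\in[k]$, each low/high pattern $\sigma$ of the other data coordinates, and each address $u$, choose a threshold $\theta_j(\sigma,u)\in[\mu+2,\mu+\zeta]$. Define $f$ as follows.

- If no data coordinate is central, $f$ is the parity of the number of high ones.
- If only $x_j$ is central, the same rule applies, with $x_j$ counted as high exactly when $x_j\ge\theta_j(\sigma,u)$.
- If two or more data coordinates are central, $f=0$.

We use two properties of this function.

(A) For $j\in[k]$ and $\ell\in[\mu+2,\mu+\zeta]$, the position $(j,\ell)$ is a landmark exactly when $\ell$ is a value of $\theta_j$. Indeed, both $\ell-1$ and $\ell$ are central, so only the second rule can produce a change there.

(B) If $\theta_j(\sigma,u)=\ell$ for all $u$ in an interval $J$, there is a wall at $(j,\ell)$ of order at most $k+1$ and size at least $2^{-k-1}|J|/n$. To obtain it, take $a=\lceil n/3\rceil$ on axis $j$, the intervals given by $\sigma$ on the other data axes, $J$ on the address axis, and $[n]$ elsewhere. Since $2k(\zeta+1)/n\le4\Delta^2\le1/4$, its size is at least

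$$\frac13\Big(\frac12-\frac{\zeta+1}n\Big)^{k-1}\frac{|J|}n\ \ge\ 2^{-k-1}\frac{|J|}n.$$

The walls in (B) for different patterns, or for disjoint sets of addresses, are disjoint. So if $\theta_j$ ignores $\sigma$ and equals $\ell$ on at least $4\Delta n$ addresses, then

$$w_{k+1}(j,\ell)\ge\Delta.\tag{4}$$

*Part 2 and the first term of part 3.* In each case we divide the pairs $(\sigma,u)$ into $N$ classes.

For part 2, take $k=\min\{d-1,\lfloor\log(1/\Delta)\rfloor-2\}$ and $G=\lceil2^{k+1}\Delta n\rceil$. Split the address axis into $\lfloor n/G\rfloor$ intervals of length at least $G$. A class consists of one pattern and one interval.

For part 3, take $k=r-1$ and $G=\lceil4\Delta n\rceil$, and split the address axis in the same way. A class consists of all patterns and one interval.

In both cases $1/(16\Delta)\le N\le1/(4\Delta)$. For each $j\in[k]$, choose an $N$-element subset of $[\mu+2,\mu+\zeta]$ and assign its elements to the classes in order, as the values of $\theta_j$. By (B) or (4), every chosen position must be output. By (A), no other position in this range may be output. Since $N\le n^{1/6}$, (3) gives

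$$Q\ge k\log\binom{\zeta-1}{N}-1\ge kN\log\frac{\zeta-1}N-1=\Omega\Big(\frac k\Delta\log n\Big).$$

*The second term of part 3.* Here we make the algorithm decide whether each of many positions is a landmark. It needs many observations of each position, and an observation requires a search.

Let $k=r-1$, $M=\lfloor1/(16\Delta)\rfloor$ and $K=kM$. Call the $K$ pairs $(j,i)\in[k]\times[M]$ *slots*. Independently choose fair bits $\beta_{j,i}$, fair bits $Y_{j,u}$, and uniform values $X_{j,u}\in[M]$. Set

$$\theta_j(\sigma,u)=\mu+2X_{j,u}+\beta_{j,X_{j,u}}Y_{j,u}.$$

If $\beta_{j,i}=0$, then $(j,\mu+2i+1)$ is not a landmark. If $\beta_{j,i}=1$, the number of addresses with this threshold is binomial with mean $n/(2M)\ge8\Delta n$. By (4), the position then has $r$-weight at least $\Delta$, except with probability $e^{-\Delta n}$. Our assumptions give $Ke^{-\Delta n}\le\eta$. So the algorithm recovers the whole vector $\beta$ with probability at least $1-2\eta$. Fix its coins so that this remains true.

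Give the algorithm a stronger oracle. On input $(j,u,i)$, the oracle says whether $X_{j,u}$ is less than, equal to, or greater than $i$. In case of equality it also reveals $\beta_{j,i}Y_{j,u}$. We call this a *hit* on slot $(j,i)$, counting each pair $(j,u)$ only once. A query to $f$ whose only central data coordinate is $x_j$ is answered by one call with $i=\lfloor(x_j-\mu)/2\rfloor$. Other queries need no call.

Conditionally on $\beta$ and $Y$, there are at most $3^Q$ transcripts. A transcript with $H$ hits fixes $H$ of the values $X_{j,u}$, so it has probability at most $M^{-H}$. Thus, except with probability $1/9$, the number of hits is at most

$$H_0=\frac{(Q+2)\ln3}{\ln M}.$$

Call a slot *quiet* if it has at most $4H_0/K$ hits and all of them revealed 0. With probability at least $1/2$, at least $K/2$ bits of $\beta$ are zero. When there are at most $H_0$ hits, at most $K/4$ slots have more than $4H_0/K$ hits. So with probability at least $1/2-1/9>1/3$, the transcript has at least $K/4$ quiet slots.

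The probability of a transcript given $\beta$ is a product of a factor for the comparisons, which does not involve $\beta$, and one factor for each slot. The bits of $\beta$ are therefore independent given the transcript. A slot with $h$ hits, all revealing 0, contributes the factor $1$ if its bit is 0 and $2^{-h}$ if its bit is 1.

Put $\gamma=2^{-4H_0/K}$. The bit of a quiet slot then equals 1 with conditional probability between $\gamma/2$ and $1/2$. Given a transcript with at least $K/4$ quiet slots, any guess of $\beta$ is right with probability at most $(1-\gamma/2)^{K/4}\le e^{-K\gamma/8}$. It follows that

$$2\eta\ge\tfrac13\big(1-e^{-K\gamma/8}\big).$$

Since $1-6\eta\ge e^{-12\eta}$ for $\eta\le1/12$, we get $K\gamma\le96\eta$. Substituting for $\gamma$ and $H_0$ yields

$$Q+2\ge\frac{K\ln M}{4\ln3}\log\frac K{96\eta}=\Omega\Big(\frac r\Delta\log\frac1\Delta\,\log\frac1{\Delta\eta}\Big).$$

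The larger of the two bounds for part 3 is at least half their sum. ■

**Corollary 4.1.** *Suppose that $|\tau|\ge2$, $\Delta\le\Delta_0$, $n\ge\Delta^{-6}$, $\eta\le1/12$ and $d\le n^{O(1)}$. Write $L=\log\frac1\Delta\log\frac1{\Delta\eta}$. The optimal number of queries is*

1. *$\Theta(\frac1\Delta\log n)$ for Problem 2, if $1/\eta\le n^{O(1)}$;*
2. *$\Theta(\frac{r_0}\Delta\log n)$ for Problem 3, if $\ln(1/\eta)\le1/\Delta$ and $L=O(\log n)$;*
3. *$\Theta(\frac r\Delta(\log n+L))$ for Problem 4, if $\ln(1/\eta)\le1/\Delta$ and $2\le r\le\min\{d,1/\Delta\}$.*

PROOF: Theorem 4 gives the lower bounds, and Theorem 2 gives the first upper bound. In the other two cases, the parameter $t$ of Theorem 3 satisfies $t=O(\log\frac1{\Delta\eta})$ and $\log(rt/\Delta)=O(\log\frac1\Delta)$. ■

### 4.5 Discussion

To compare directly with [Sanghi et al., 2005], fix $c$ and take $t=\lceil cd\ln n\rceil$. Cell-LD then has error probability at most $2mn^{-cd}$, makes $O(S)$ queries, and takes time $O((d+1/\Delta)S)$. Since $d+1/\Delta=O(S/\log n)$, this improves the bound $O(mS^2)$ by a factor of order at least $m\log n$, for all $n$, $d$ and $\Delta$.

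With the same $t$ and $r=r_0$, Wall-LD takes time $O(dr_0S\log S)$. This is nearly linear in $1/\Delta$, and it holds under the weaker hypothesis of Problem 3.

Both algorithms may output landmarks beyond those required. Every output comes with two adjacent inputs on which the model differs, so it can be checked with two queries. The bounds on queries and time hold on every run.

## 5 Related Work

The automatic choice of qualitative distinctions was formalized by [Struss and Sachenbacher, 1999]. The closest work to ours is [Sanghi et al., 2005]. From it we take the black box formulation, the landmark grid, and the observation that samples in two adjacent cells force the discovery of the landmark between them.

Unions of boxes have been learned exactly from membership and equivalence queries by splitting along discovered hyperplanes [Bshouty et al., 1998]. Recently, [Black et al., 2026] showed that recovering all labels of $N$ given points takes $\Theta(kd\log(1+N/(kd)))$ queries when each of the $k$ classes is a single box. These results assume a description of the whole function by boxes, which Theorem 3 does not need. [Graf and Thuot, 2026] study the identification of several change points from noisy queries in one dimension.

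For $n=2$, landmarks are relevant variables. Finding one by binary search between disagreeing inputs is standard [Blum et al., 1995], as is isolating variables in random groups [Fischer et al., 2004]. [Guijarro et al., 1999] find influential variables at a cost that grows with the number of relevant variables. For general Boolean functions, [Bao et al., 2026] show that testing for a highly influential variable, at a constant gap, needs a number of queries linear in the dimension. Corollary 3.1 shows that a single large wall can be found with only logarithmic dependence on the dimension.

Several other ingredients have precedents. Work on point sets that meet all large boxes uses the fact that such a box has few short sides [Sosnovec, 2018], and moves random points away from the boundary [Litvak, 2021] much as $\pi_C$ does. The doubling in a probe is the unbounded search of [Bentley and Yao, 1976]. Sharing one binary search among many items appears in [Gao et al., 1993] and is used by [Black et al., 2026]. The way Shared-Search extends earlier marks resembles the incremental parsing of [Ziv and Lempel, 1978].

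## 6 Conclusions and Future Work

The cost of finding the landmarks between large regions need not depend on how many other landmarks a model has, or on how close they lie. We determined this cost up to constant factors for cells, walls and unions of walls, in the ranges of Corollary 4.1.

Some ranges remain open. For a single wall, we do not know whether the term $\log^2(1/\Delta)$ in Corollary 3.1 is needed when $n$ is small. We also do not know the optimal dependence on extremely small error probabilities.

Finally, our proofs require the output to be exactly constant on each half of a wall. It would be useful to tolerate a small fraction of exceptional points, and to recover oblique flat boundaries under a similarly local hypothesis.
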